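# Sparse Parities Inside Stochastic Block Models: A Hierarchy of Low-Degree Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed subgraph counts are a standard tool for deciding whether a network has latent structure. We study whether a short list of cheap statistics can do the work of all constant-degree polynomial tests between a stochastic block model and $G(n,1/2)$. Bangachev and Bresler proposed a dichotomy of this kind: either a nearly quadratic time test succeeds, or no constant-degree test does. We show that there is an infinite hierarchy instead. For every $j\ge2$ and $t>j(j+1)$, we construct a block model that is detected by the signed count of $K_{j,t}$, but by no polynomial of any degree whose monomials are $K_{j,t}$-free. Moreover, any algorithm that detects this model learns $(j-1)$-sparse parities with noise. Under the usual hardness assumption for that problem, the dichotomy therefore fails even if quadratic time is replaced by any fixed polynomial. Finally, we prove a converse for semidefinite kernels: edges, triangles and 4-cycles suffice, and they remain nearly optimal up to degree $o(\log^2 n)$.

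## I. Introduction

In community detection, latent geometry and goodness-of-fit testing, one observes a single graph and must decide whether it came from a structured model or from the Erdős–Rényi model. Many successful tests are signed subgraph counts. Such a test encodes edges by $+1$ and non-edges by $-1$, multiplies these signs over a copy of a small pattern, and sums over all copies. The counts span the permutation-invariant polynomials, so they are also the basic objects in the low-degree approach to computational hardness [4], [5].

Although there are many patterns, the useful ones have repeatedly turned out to be stars, triangles and 4-cycles, all of which can be counted in matrix multiplication time. In this paper we ask whether this reflects a general principle. Is there one exponent $c$ such that every block model detectable by a constant-degree polynomial is detectable in time $O(n^c)$? Is there a family of sparse patterns that always contains a successful test when one exists?

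### A. Prior Work

Chung, Graham and Wilson [3] showed that the edge and 4-cycle counts control all subgraph counts to first order. Hypothesis testing takes place at the much finer scale of their fluctuations. At that scale, signed triangles were introduced for geometric graphs in [6], and signed polygons were analyzed for community models in [7]. See [8] for recent work on general geometric kernels.

Yu, Zadik and Zhang [2] proved that stars are optimal among constant-degree tests for every planted subgraph. Bangachev and Bresler [1] then asked whether a small set of simple statistics suffices in general. They conjectured that stars, triangles and 4-cycles suffice for every block model, with parameters depending arbitrarily on $n$. They proved this for diagonal models, nonnegative models, two communities, and communities of non-vanishing probability.

In [1, Section 1.2] they formulate the resulting dichotomy: either there is a low-degree distinguisher running in nearly quadratic time, or there is no constant-degree distinguisher. The dichotomy does not depend on their particular list, since it would survive the addition of any other statistics that are equally cheap. They also leave open the extension of their results from degree $o(\log n/\log\log n)$ to logarithmic degree.

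Learning $k$-sparse parities on $p$ variables with noise is a central problem in learning theory, to which learning juntas and DNFs reduce [9]. Valiant's algorithm [10] takes time about $p^{0.8k}$, and no algorithm with an exponent independent of $k$ is known.

We use three established techniques. These are hybrid and search-to-decision arguments for noisy parities (see [11]), low-degree bounds conditioned on a likely event (see [12]), and the bounding of a graph sum by a product of operator norms [13].

### B. Our Contributions

We first show that a block model, although its vertex labels are independent, can simulate a few planted $j$-wise parity checks up to vanishing total variation error. This is Theorem 1. It leads to two lower bounds. Theorem 2 reduces sparse parity learning to the detection of this model by an arbitrary algorithm. Theorem 3, which is unconditional, shows that every polynomial test must use the biclique $K_{j,t}$.

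Theorem 4 shows that the signed count of $K_{j,t}$ does succeed. Thus the hierarchy of signed counts by treewidth is strict at every level. If sparse parities are hard, the running time dichotomy is false for every exponent.

In the other direction, Theorem 5 establishes the conjecture of [1] for all semidefinite kernels, with any number of communities, and extends it beyond logarithmic degree.

*1) Relation between the negative and positive results:* For a semidefinite kernel, every pattern is controlled by the mean and the spectrum. In our models, the detectable signal lies in the joint neighborhoods of a few $j$-tuples of vertices. The labels that create these tuples also create dependencies of other sizes. We tune the model so that the shorter dependencies are unlikely to occur in a sample, while the longer ones are erased by edge noise.

## II. Notation and Model

### A. Graphons and Block Models

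A *kernel* is a symmetric measurable function $Q:\Omega^2\to[-1,1]$ on a probability space. It represents the graphon $(1+Q)/2$. To sample a graph on $[n]$, draw independent labels $x_1,\dots,x_n\in\Omega$, and then independent signs $A_{ab}=A_{ba}$ with means $Q(x_a,x_b)$. The edges are the pairs with $A_{ab}=1$.

The model is a *stochastic block model* if $\Omega$ is finite. The kernel may depend on $n$. We write $\mathbb P_n$ for the law of the sample and $\mathbb P_0$ for $G(n,1/2)$.

### B. Signed Subgraph Counts

Patterns are simple graphs without isolated vertices. For an edge set $F$ on $[n]$, let $A^F=\prod_{ab\in F}A_{ab}$. These monomials are orthonormal under $\mathbb P_0$. For a pattern $H$ with $v(H)$ vertices and $e(H)$ edges, put
$$\mathrm{SC}_H=\sum_{F\cong H}A^F,\qquad \Phi(H)=\mathbb E\prod_{ab\in E(H)}Q(x_a,x_b).$$
Then $\mathbb E_{\mathbb P_n}A^F=\Phi(H)$ for each copy $F$ of $H$. For fixed $H$, the null variance of $\mathrm{SC}_H$ is $\Theta(n^{v(H)})$.

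A graph has a *pendant* $K_{j,t}$ if it has $t$ vertices of degree exactly $j$ with the same neighborhood.

### C. Main Hypothesis Testing Problem

We observe a graph drawn from $\mathbb P_0$ or $\mathbb P_n$. The *advantage* of an algorithm is the absolute difference of its two acceptance probabilities. For a nonconstant multilinear polynomial $f$, define
$$R_n(f)=\frac{|\mathbb E_{\mathbb P_n}f-\mathbb E_{\mathbb P_0}f|}{\max\{\operatorname{Var}_{\mathbb P_n}f,\ \operatorname{Var}_{\mathbb P_0}f\}^{1/2}}.$$
As in [1], a polynomial test succeeds, or *strongly separates*, if $R_n(f)\to\infty$.

In the *$k$-sparse parity problem*, a set $S^*\subset[p]$ of size $k$ is unknown. The learner may request independent examples $(z,\ \zeta\prod_{i\in S^*}z_i)$. Here $z$ is uniform in $\{\pm1\}^p$, and the independent sign $\zeta$ equals $-1$ with probability $1/4$. For every $S^*$, the learner must output $S^*$ with probability at least $2/3$.

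**Assumption SP.** For every $c$ there is a $k$ such that the $k$-sparse parity problem cannot be solved in time $O(p^c)$.

Only Corollary 1 and its extension in Remark 3 use this assumption. The notation $\tilde O$ hides polylogarithmic factors.

## III. Main Results

Fix integers $j\ge2$ and $t>j(j+1)$. Implicit constants may depend on them, and $n$ is always sufficiently large. Set
$$\epsilon=\frac{j}{2t-1},\qquad \theta=\frac{1-2\epsilon(j+1)}{j}>0,\qquad \alpha=\frac{\min\{\epsilon,\theta\}}{4j},$$
$$\beta=n^{-1/2+\epsilon},\qquad \rho=\beta^{1/j},\qquad m=\lceil n^{1-\alpha}\rceil,\qquad s=n/m.$$
Let $d$ be the integer for which $\nu:=ms^j2^{-d}$ lies in $[\log n,2\log n)$. Let $N=\lceil\log^2n\rceil$.

**Definition 1 (Parity block model).** With probability $1/2$, a vertex is a *row* and has a uniform label $(g,u)\in[m]\times\mathbb F_2^d$. Otherwise it is a *column* and has a uniform label $y=(y_1,\dots,y_m)\in(\mathbb F_2^d)^m$. The kernel is zero between vertices of the same type, and
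$$Q\big((g,u),y\big)=\rho\,(-1)^{u\cdot y_g}.$$

This model can be sampled in time $\tilde O(n^2)$. In Theorems 1–4, $\mathbb P_n$ denotes its law.

**Definition 2 (Planted checks).** To sample from $\mathrm{Par}(\ell,r)$, choose a uniform set $L\subset[n]$ of size $\ell$. Choose uniformly $r$ disjoint $j$-subsets $S_1,\dots,S_r$ of $L$, called *checks*. Independently for each $b\notin L$, draw $(A_{ab})_{a\in L}$ with density
$$\prod_{h=1}^r\big(1+\beta\chi_{S_h}(z)\big),\qquad \chi_S(z)=\prod_{a\in S}z_a, \tag{1}$$
relative to the uniform measure on $\{\pm1\}^L$. All other entries are independent uniform signs. Note that $\mathrm{Par}(\ell,0)=\mathbb P_0$.

**Theorem 1 (Approximation by planted checks).** *The law $\mathbb P_n$ is within total variation distance $o(1)$ of a mixture of the laws $\mathrm{Par}(\ell,r)$ with $n/3\le\ell\le2n/3$ and $r\le N$.*

This gives a lower bound that applies to all algorithms.

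**Theorem 2 (Computational lower bound).** *Fix $\delta>0$. Suppose that a randomized algorithm runs in time $\tau(n)$ and has advantage at least $\delta$ for all large $n$. Then the $(j-1)$-sparse parity problem can be solved in time $\tilde O\big(p\,(\tau(4p)+p^2)\big)$.*

For polynomial tests we obtain a lower bound with no hardness assumption.

**Theorem 3 (Every polynomial test needs the biclique).**

*(a) We have $\sup_f R_n(f)\to0$. The supremum is over all nonconstant $f=\sum_Fc_FA^F$, of any degree, such that $c_F=0$ whenever $F$ has a pendant $K_{j,t}$.*

*(b) There is a coupling of $G\sim\mathbb P_n$ and $G_0\sim\mathbb P_0$ such that, for every fixed pattern $H$ with no pendant $K_{j,t}$,*
$$n^{-v(H)/2}\big(\mathrm{SC}_H(G)-\mathrm{SC}_H(G_0)\big)\to0\quad\text{in probability}.$$

**Remark 1.** The theorem covers every $K_{j,t}$-free pattern. This includes every pattern of treewidth less than $j$, and every pattern with at most $jt$ edges other than $K_{j,t}$ itself. The theorem also covers all cliques and, for $j\ge3$, all $K_{2,t'}$. Part (b) shows that thresholding these counts does not help either.

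We next show that the one excluded pattern succeeds.

**Theorem 4 (Distinguishability).** *The count $\mathrm{SC}_{K_{j,t}}$ strongly separates $\mathbb P_n$ from $\mathbb P_0$.*

Hence a list of patterns that works for all block models must contain a pendant $K_{j,t}$ for every $j\ge2$ and every $t$. No list of bounded treewidth or bounded average degree can do so. The list conjectured in [1] is a special case.

Theorems 2 and 4, with $j=k+1$ and $k$ supplied by Assumption SP for the exponent $\max\{c,2\}+2$, give the following.

**Corollary 1 (No running time dichotomy).** *Under Assumption SP, for every $c$ there is a sequence of stochastic block models with two properties:*

- *a single constant-size signed subgraph count strongly separates it from $G(n,1/2)$;*
- *no algorithm running in time $O(n^c)$ has advantage bounded away from zero.*

**Remark 2.** The count $\mathrm{SC}_{K_{j,t}}$ is the sum over $j$-sets $S$ of the $t$-th elementary symmetric polynomial in $(\prod_{a\in S}A_{ab})_{b\notin S}$. It is therefore computable in time $\tilde O(n^{j+1})$. If sparse parities require time $p^{\Omega(k)}$, detection takes time $n^{\Theta(j)}$. Some complexity assumption is necessary: if $\mathrm{FP}=\#\mathrm P$, all these counts can be computed in one fixed polynomial time.

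**Remark 3.** Corollary 1 remains true with polynomially many equally likely communities, although the model is then no longer explicit. See Appendix F.

Finally, we give a class of models on which the dichotomy holds. Call $Q$ *semidefinite* if $Q$ or $-Q$ equals $\langle\varphi_x,\varphi_y\rangle$ for a measurable map $\varphi$ into the unit ball of a separable Hilbert space. Examples are block models with a semidefinite matrix $Q$, and kernels $\psi(\langle x,y\rangle)$ on a sphere, where $\psi$ is a power series with nonnegative coefficients and $\psi(1)\le1$. Put
$$\sigma=\max\big\{|\Phi(K_2)|^{1/2},\ |\Phi(C_3)|^{1/3},\ \Phi(C_4)^{1/4}\big\}.$$

**Theorem 5 (Semidefinite kernels).** *If $Q$ is semidefinite, then $|\Phi(H)|\le\sigma^{v(H)}$ for every pattern $H$. Moreover:*

*(a) If $n\sigma^2\to\infty$, the signed count of the pattern attaining $\sigma$ strongly separates.*

*(b) Every nonconstant $f$ of degree at most $D$ satisfies $R_n(f)^2\le\exp\big(n\sigma^2e^{\sqrt D}\big)-1$.*

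Thus one of the three counts succeeds whenever any constant-degree test does. If $n\sigma^2\le n^{-\Omega(1)}$, all tests of degree $o(\log^2n)$ fail.

## IV. Conclusions and Future Work

We have shown that constant-degree tests for block models cannot be reduced to sparse patterns. Under the sparse parity assumption, they cannot be reduced to any family of statistics with a fixed polynomial running time. The latter conclusion also applies to spectral methods and to graph neural networks evaluated within such a time bound.

Several questions remain. Our degree-$D$ examples have $j=\Theta(D^{1/3})$, and we do not know the optimal dependence of the running time exponent on $D$. It would also be useful to determine how many communities are needed to reach the $j$-th level of the hierarchy, and what happens when the null graph is sparse.

## Appendix: Proofs

### A. Relations Among the Rows

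Put $\xi=m2^{-d}=\nu/s^j$, so that $\xi\to0$. We will use
$$n\rho^{2j}=n^{2\epsilon},\qquad n\rho^{2j+2}=n^{-\theta},\qquad 2\epsilon t=j+\epsilon,\qquad n^\alpha/2\le s\le n^\alpha,\qquad \epsilon<1/6. \tag{2}$$

Let $L$ be the set of rows, and call $g_a$ the *group* of row $a$. A set $S\subset L$ is a *relation* if $\sum_{a\in S:\,g_a=g}u_a=0$ for every $g$. The empty set is a relation, and so is a disjoint union of relations.

Condition on $L$ and the row labels. Entries between vertices of the same type are independent uniform signs. The vectors $(A_{ab})_{a\in L}$, for $b\notin L$, are independent of these entries and of each other. Averaging over the label of $b$ gives
$$\mathbb E\Big[\prod_{a\in S}A_{ab}\ \Big|\ L,\text{ row labels}\Big]=\rho^{|S|}\,\mathbf 1[S\text{ is a relation}]. \tag{3}$$

**Lemma 1.** *Fix a nonempty family of nonempty sets of rows, whose union has size $w$. Let $h=2$ if the family contains two distinct sets, and $h=1$ otherwise. The probability that all its sets are relations is at most $w!\,m^{-w}\xi^h$.*

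*Proof.* The groups partition the union. There are at most $w!$ partitions, and a given partition into $c$ parts occurs with probability at most $m^{c-w}$.

Given the groups, the event is a homogeneous linear system in the $u_a$. Its coefficient vectors are the indicators of the intersections of the sets with the parts. Let $R$ be their rank over $\mathbb F_2$. Each part meets some set, so $R\ge c$. Their span contains the indicator of each set, so $R\ge h$. The system holds with probability $2^{-dR}$, and
$$m^{c-w}2^{-dR}\le m^{-w}\xi^R\le m^{-w}\xi^h.\qquad\square$$

Let $\mathcal G$ be the event that all of the following hold:

1. $n/3\le|L|\le2n/3$.
2. No nonempty relation has size less than $j$.
3. The relations of size $j$ are pairwise disjoint, and there are at most $N$ of them.
4. The sum of $\rho^{2|S|}$ over relations with $|S|>j$ is at most $n^{-1-\theta/2}$.

**Lemma 2.** $\Pr(\mathcal G)\to1$.

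*Proof.* Condition 1 follows from binomial concentration. By Lemma 1, the expected number of relations of size $i\ge1$ is at most
$$\binom ni\,i!\,m^{-i}\xi\le\xi s^i=\nu s^{i-j}.$$
So condition 2 fails with probability $O(\nu/s)$. There are more than $N$ relations of size $j$ with probability at most $\nu/N$. Two distinct intersecting $j$-sets have a union of size at most $2j-1$. By Lemma 1, the expected number of such pairs of relations is $O(s^{2j-1}\xi^2)=O(\nu^2/s)$. All these bounds tend to zero.

Since $s\rho^2\to0$, the sum in condition 4 has expectation at most
$$\nu\rho^{2j}\sum_{i\ge1}(s\rho^2)^i\le2\nu s\,n^{-1-\theta}=o(n^{-1-\theta/2}).$$
Markov's inequality finishes the proof. $\square$

The event $\mathcal G$ is invariant under vertex permutations. Hence, given $\mathcal G$, $L$ and the number $r$ of relations of size $j$, these relations form a uniform collection of $r$ disjoint $j$-subsets of $L$.

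### B. Proof of Theorem 1

Fix $L$ and row labels satisfying $\mathcal G$. Let $S_1,\dots,S_r$ be the relations of size $j$. By (3), each column vector has density
$$q=\sum_{S\text{ a relation}}\rho^{|S|}\chi_S.$$
Let $q_0$ be the density (1) with these checks. Since $\beta=\rho^j$, expanding $q_0$ gives exactly the terms of $q$ indexed by unions of checks. Every remaining term has $|S|>j$. Also $q_0\ge(1-\beta)^N\ge1/2$. By Parseval's identity and condition 4,
$$\mathrm{KL}(q\,\|\,q_0)\le\mathbb E_{\rm unif}\frac{(q-q_0)^2}{q_0}\le2n^{-1-\theta/2}.$$
There are at most $n$ independent columns. By Pinsker's inequality, replacing $q$ by $q_0$ in all of them changes the law by at most $n^{-\theta/4}$ in total variation.

Now average over $L$ and the row labels, conditionally on $\mathcal G$. By permutation invariance, the modified law is a mixture of the stated form. The total error is at most $\Pr(\mathcal G^c)+n^{-\theta/4}$. $\square$

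### C. Proof of Theorem 2

Let $n=4p$ and $\gamma=\delta/(2N)$. Write $\pi(\ell,r)$ for the acceptance probability of the algorithm on $\mathrm{Par}(\ell,r)$. By Theorem 1, some pair in the stated range satisfies $|\pi(\ell,r)-\pi(\ell,0)|\ge\delta/2$. By telescoping, some pair with $r<N$ satisfies
$$|\pi(\ell,r+1)-\pi(\ell,r)|\ge\gamma.$$

The learner estimates every $\pi(\ell,r)$ to within $\gamma/20$ by simulation. It fixes the pair $(\ell,r)$ with the largest estimated gap, which is at least $0.9\gamma$. To decide whether a coordinate $i$ belongs to $S^*$, it builds graphs as follows.

1. Request $n-\ell$ examples. In each, replace $z_i$ by a fresh uniform sign, and multiply the label by an independent sign of mean $2\beta$.
2. Regard the label as coordinate $p+1$. Pad each example with uniform signs to length $\ell$, and use these vectors as the columns.
3. Choose uniformly $r$ disjoint $j$-subsets of $[\ell]$. For each subset and each column, overwrite one coordinate so that the product over the subset is an independent sign of mean $\beta$.
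4. Fill the other entries uniformly, and permute the $n$ vertices at random.

If $i\in S^*$, the columns after step 2 are uniform, so the graph has law $\mathrm{Par}(\ell,r)$.

If $i\notin S^*$, the columns after step 2 have density $1+\beta\chi_S$ with $S=S^*\cup\{p+1\}$, because $\mathbb E\zeta=1/2$. The subsets in step 3 avoid $S$ with probability $1-O(N/n)$. Conditionally on this, the graph has law $\mathrm{Par}(\ell,r+1)$.

The learner estimates the acceptance probability on these graphs to within $\gamma/20$ and selects the nearer of its two earlier estimates. Since $N/n=o(\gamma)$, this decides whether $i\in S^*$.

In total there are $O(nN)$ estimates. By Hoeffding's inequality, $O(\gamma^{-2}\log n)$ trials for each make all of them accurate with probability $1-o(1)$. A trial costs $\tau(n)+\tilde O(n^2)$. Generating each biased sign to accuracy $n^{-10}$ adds only $o(1)$ to the failure probability. $\square$

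### D. Proof of Theorem 3

**Part (a).** Let $\mathcal F$ be the family of edge sets with no pendant $K_{j,t}$, including the empty set. We claim that
$$\sum_{F\in\mathcal F}\big(\mathbb E[A^F\mid\mathcal G]\big)^2\le1+o(1). \tag{4}$$
By Jensen's inequality, it suffices to prove this after also conditioning on $L$, uniformly in $L$.

Take two independent row labelings, each conditioned on $\mathcal G$. Let $\mathcal R,\mathcal R'$ be their families of relations. Only edge sets between $L$ and its complement contribute, and such a set is specified by its column neighborhoods $(N_b)_{b\notin L}$. By (3), the conditional sum equals
$$\mathbb E\sum_{(N_b)\in\mathcal F}\ \prod_{b\notin L}\rho^{2|N_b|}\,\mathbf 1[N_b\in\mathcal R\cap\mathcal R'].$$

Let $Z$ be the number of $j$-sets in $\mathcal R\cap\mathcal R'$. Each is the neighborhood of at most $t-1$ columns. The choice of those columns has total weight at most
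$$M:=\sum_{i=0}^{t-1}(n\rho^{2j})^i\le t\,n^{2\epsilon(t-1)}=t\,n^{j-\epsilon}.$$
Every other column has an empty neighborhood or one of size greater than $j$. By condition 4, it contributes a factor of at most $1+n^{-1-\theta/2}$. So the sum is at most $\exp(n^{-\theta/2})\,\mathbb E M^Z$.

Suppose that $\mathcal R'$ has $r\le N$ members of size $j$. They are uniformly placed. For $i\le r$, they contain $i$ given disjoint $j$-sets with probability
$$\frac{(r)_i\,(j!)^i}{(|L|)_{ij}}\le\Big(\frac{N\,j!}{(n/4)^j}\Big)^i,$$
where $(x)_i$ is the falling factorial. For $i>r$ the probability is zero. Therefore
$$\mathbb E M^Z=\sum_{i\ge0}(M-1)^i\,\mathbb E\binom Zi\le\exp\Big(\frac{MN^2j!\,4^j}{n^j}\Big)=\exp\big(\tilde O(n^{-\epsilon})\big).$$
This proves (4).

The empty set contributes $1$ to (4). By the Cauchy–Schwarz inequality, uniformly over the allowed $f$,
$$\big|\mathbb E[f\mid\mathcal G]-\mathbb E_{\mathbb P_0}f\big|\le o(1)\,(\operatorname{Var}_{\mathbb P_0}f)^{1/2}.$$
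On the other hand,
$$\big|\mathbb E[f\mid\mathcal G]-\mathbb E_{\mathbb P_n}f\big|=\frac{|\operatorname{Cov}(f,\mathbf 1_{\mathcal G})|}{\Pr(\mathcal G)}\le\Big(\frac{\Pr(\mathcal G^c)}{\Pr(\mathcal G)}\operatorname{Var}_{\mathbb P_n}f\Big)^{1/2}.$$
Adding the two bounds proves (a).

**Part (b).** By Theorem 1, outside an event of probability $o(1)$ we may take $G$ to be a sample from the mixture. Condition on $L$ and the checks. Let $Y$ be the union of the checks, so that $|Y|\le jN$. Obtain $G_0$ by resampling uniformly all entries incident to $Y$. Then $G_0\sim\mathbb P_0$.

Write $v=v(H)$, and let $f_Y$ be the sum of $A^F$ over the copies of $H$ that meet $Y$. The two counts differ by $f_Y(G)-f_Y(G_0)$. Orthonormality gives $\mathbb E f_Y(G_0)^2=\tilde O(n^{v-1})$.

For $G$, we have $\mathbb E f_Y(G)^2=\sum_{F,F'}\mathbb EA^{F\triangle F'}$. Call a vertex *private* if it belongs to exactly one of the two copies. By (1), a term vanishes unless, for each private vertex outside $Y$, its neighborhood is a union of checks. A union of $i$ checks contributes a factor $\beta^i$. All other factors are at most $1$.

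Classify the pairs by their overlap pattern and by the positions of their vertices in $Y$. There are $\tilde O(1)$ classes. Within a class, each vertex outside $Y$ has at most $n$ positions. After division by $n^v$, the contribution of a class is at most a product over the two copies, in which a copy receives:

- a factor $n^{-1/2}$ for each of its vertices in $Y$;
- a factor $\sqrt n\,\beta^i$ for each of its private vertices outside $Y$ whose neighborhood consists of $i$ checks.

The second factor equals $n^\epsilon$ for $i=1$ and is at most $1$ for $i\ge2$. A check contained in a copy is the neighborhood of at most $t-1$ of its vertices. The check and those vertices together give at most $n^{-j/2+\epsilon(t-1)}=n^{-\epsilon/2}$. Any other vertex of the copy in $Y$ gives $n^{-1/2}$.

Each copy meets $Y$, so each receives at most $n^{-\epsilon/2}$. Hence $\mathbb E f_Y(G)^2=\tilde O(n^{v-\epsilon})$, and Markov's inequality proves (b). $\square$

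### E. Proof of Theorem 4

Let $f=\mathrm{SC}_{K_{j,t}}$ and $v=j+t$. By (3), every pattern $J$ satisfies
$$\Phi(J)=\sum 2^{-v(J)}\rho^{e(J)}\Pr\big(N_J(b)\text{ is a relation for every column }b\big), \tag{5}$$
where the sum is over the proper colorings of $J$ by the two types. All terms are nonnegative.

A given set of $j$ rows lies in one group and is a relation with probability $m^{1-j}2^{-d}=\xi m^{-j}$. Keeping only this event in (5) and using (2), we get
$$\mathbb E_{\mathbb P_n}f=\Omega(n^v\beta^t\xi m^{-j})=\Omega\big(n^{v/2}\,\nu\,n^{\epsilon/2}\big).$$
Under $\mathbb P_0$, the mean is zero and the variance is at most $n^v$. It remains to show that
$$\operatorname{Var}_{\mathbb P_n}f=o(n^v\nu^2n^\epsilon). \tag{6}$$

Vertex-disjoint copies are independent. For overlapping copies $F,F'$, the covariance is at most $\Phi(J)$, where $J$ is $F\triangle F'$ with its isolated vertices deleted. The pairs with $F=F'$ contribute $O(n^v)$.

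Fix one of the $O(1)$ other overlap patterns, and one coloring in (5). If there are $w$ private vertices, the pattern occurs $O(n^{v+w/2})$ times. Each private vertex keeps its whole neighborhood in $J$. Assign a factor $\sqrt n$ to each private vertex, $1/m$ to each row, and $\rho^{\deg b}$ to each column $b$. By Lemma 1, the contribution is at most $O(n^v)\,\xi^h$ times the product of the following weights.

| Vertex of $J$ | Weight |
|---|---|
| private row | $s/\sqrt n$ |
| shared row | $s/n\le(s/\sqrt n)^2$ |
| private column of degree $j$, called *heavy* | $n^\epsilon$ |
| private column of degree $t$ | $\sqrt n\,\rho^t\le1$ |
| shared column | at most $1$ |

Charge each copy $s/\sqrt n$ for every row of $J$ that it contains, and $n^\epsilon$ for each of its heavy vertices. The product of the two charges bounds the product of the weights.

A copy with no heavy vertex is charged at most $1$. If it has a heavy vertex, its entire side of size $j$ consists of rows. With at most $t-1$ heavy vertices, it is then charged at most $s^jn^{-\epsilon/2}\le1$. With $t$ heavy vertices, it is charged at most $s^jn^{\epsilon/2}\le n^{3\epsilon/4}$. So the contribution is $O(n^{v+3\epsilon/4})$, unless both copies have $t$ heavy vertices.

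In that remaining case, the copies overlap only in $i\ge1$ vertices of their sides of size $j$. The product of the weights is exactly $s^{2j-i}n^{-j+2\epsilon t}=s^{2j-i}n^\epsilon$.

- If $i=j$, then $h=1$, and the contribution is $O(n^{v+\epsilon}\nu)$.
- If $i<j$, then $h=2$, and the contribution is $O(n^{v+\epsilon}\nu^2/s)$.

Since $\nu,s\to\infty$, this proves (6). $\square$

### F. Proof of Remark 3

Keep $f$ and $v$ as above, and let $K=n^{8v}$. Draw $K$ independent labels from Definition 1 and use them as equally likely communities. For a $[0,1]$-valued function $\psi$ of the graph, let $V_\psi$ be its expectation in this new model.

The $n$ vertices choose distinct communities except with probability at most $n^2/K$. Hence $|\mathbb EV_\psi-\mathbb E_{\mathbb P_n}\psi|\le n^2/K$. Changing one label changes $V_\psi$ by at most $n/K$, so the Efron–Stein inequality gives $\operatorname{Var}V_\psi\le n^2/K$. By Chebyshev's inequality and a union bound, some choice of labels achieves $|V_\psi-\mathbb E_{\mathbb P_n}\psi|\le2n^{-2v}$ for any $n+1$ prescribed functions.

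Apply this to the acceptance probabilities of the first $n$ algorithms in an enumeration of the clocked polynomial-time algorithms, and to $(f-\mathbb E_{\mathbb P_n}f)^2/(4n^{2v})$. The advantage of each fixed algorithm changes by $o(1)$. The mean square deviation of $f$ from $\mathbb E_{\mathbb P_n}f$ increases by at most $8$, so $f$ still strongly separates. $\square$

### G. Proof of Theorem 5

Changing the sign of $Q$ preserves $|\Phi|$, so assume $Q(x,y)=\langle\varphi_x,\varphi_y\rangle$. We may also assume $\sigma>0$.

Let $T$ be the integral operator of $Q$, and let $\|\cdot\|_4$ be the Schatten 4-norm. Then $\|T\|_{\rm op}\le\|T\|_4=\Phi(C_4)^{1/4}\le\sigma$. The operator $\Sigma=\mathbb E\,\varphi_x\varphi_x^{\top}$ has the same nonzero spectrum as $T$, and $T^i$ has kernel
$$Q_i(x,y)=\langle\varphi_x,\Sigma^{i-1}\varphi_y\rangle.$$
In particular, $Q_2/\sigma$ is a Gram kernel of vectors of norm at most $1$.

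Pointwise multiplication by such a Gram kernel $\langle r_x,r_y\rangle$ does not increase any Schatten norm. Indeed, it sends an operator $X$ to $V^*(X\otimes I)V$, where $(Vg)(x)=g(x)r_x$ is a contraction. Consequently, for $p\ge1$, the operator $T_p$ with kernel $Q(x,y)^p$ satisfies $\|T_p\|_4\le\sigma$. The map $B_pg=\mathbb E[g(x)\varphi_x^{\otimes p}]$ has $B_p^*B_p=T_p$, so
$$\|B_p\|_{\rm op}\le\sqrt\sigma. \tag{7}$$

*Decomposing the pattern.* Choose a maximal matching among the vertices of $H$ of degree at least $2$. Make each leaf a *piece* and each matched pair a piece. Add to a matched pair every unmatched vertex whose neighborhood is exactly that pair. The remaining vertices are pairwise nonadjacent, and each is adjacent to at least two pieces.

Order the pieces arbitrarily. Insert each remaining vertex between its first adjacent piece and the next piece in the order. Direct forward all edges that are not internal to a piece. Each remaining vertex then has $p\ge1$ incoming and $p'\ge1$ outgoing edges.

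Attach a copy of the Hilbert space to each directed edge. Integrating out the labels expresses $\Phi(H)$ as a composition of linear maps, one for each piece or remaining vertex, each tensored with an identity. A remaining vertex gives $B_{p'}B_p^*$, which has norm at most $\sigma$ by (7). The map of a piece has norm at most the Hilbert norm of its tensor $W$. It therefore suffices to show that $\|W\|\le\sigma^k$ for each piece with $k$ vertices.

*Bounding the pieces.* For a leaf, $\|W\|=\|\mathbb E\varphi_x\|=\Phi(K_2)^{1/2}\le\sigma$.

Consider a pair with $c$ added vertices, and with $p\ge p'$ external edges at its two ends. Its tensor is
$$W=\mathbb E\big[X(x,y)\,\varphi_x^{\otimes p}\otimes\varphi_y^{\otimes p'}\big],\qquad X(x,y)=Q(x,y)\,Q_2(x,y)^c.$$
Both ends have degree at least $2$, so $p'=0$ forces $c\ge1$. There are four cases.

- If $p'\ge1$, Hölder's inequality gives $\|W\|^2=\operatorname{tr}(XT_{p'}XT_p)\le\|X\|_4^2\,\sigma^2\le\sigma^{2c+4}$.
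- If $p'=0$ and $c\ge2$, then $\|W\|\le\mathbb E|Q_2(x,y)|^c\le\sigma^{c-2}\Phi(C_4)\le\sigma^{c+2}$.
- If $p'=0$, $c=1$ and $p\ge1$, then $W=B_pg$ with $g(x)=Q_3(x,x)$. Cauchy–Schwarz gives $g(x)^2\le Q_2(x,x)Q_4(x,x)\le\sigma Q_4(x,x)$. By (7), $\|W\|^2\le\sigma^2\Phi(C_4)\le\sigma^6$.
- If $p=p'=0$ and $c=1$, then $|W|=|\Phi(C_3)|\le\sigma^3$.

This proves $|\Phi(H)|\le\sigma^{v(H)}$.

*Part (a).* We use the usual overlap calculation for a maximizing pattern, as in [1], [2]. If the pattern has $v$ vertices, the squared mean of its count is $\Theta((n\sigma)^{2v})$. There are $O(n^{2v-w})$ pairs of copies sharing $w\ge1$ vertices. Their symmetric difference has at least $2v-2w$ non-isolated vertices, so their covariance is at most $\sigma^{2v-2w}$. Hence the ratio of the variance to the squared mean is
$$O\Big(\sum_{w=1}^v(n\sigma^2)^{-w}\Big)=o(1).$$
The null variance $O(n^v)$ is negligible for the same reason.

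*Part (b).* For any $z\in(0,1]$, the number of graphs on $v$ labeled vertices with at most $D$ edges is at most $z^{-D}e^{zv^2/2}$. Take $z=\min\{1,2D/v^2\}$ and use $1+\log(x^2/2)\le x$ for $x>0$. This bounds the number by $e^{v\sqrt D}$. By orthonormality and Cauchy–Schwarz,
$$R_n(f)^2\le\sum_{1\le|F|\le D}\Phi(F)^2\le\sum_{v\ge2}\binom nv e^{v\sqrt D}\sigma^{2v}\le\exp\big(n\sigma^2e^{\sqrt D}\big)-1.\qquad\square$$
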